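# Shearer's Inequality for Semantic Compression: A Constant Factor under Squared Error and a Logarithmic Factor under Hamming Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is compressed once, with side information at both ends, for $m$ tasks. Each task asks for a possibly hidden label within a prescribed distortion. We ask how the rates needed for different subsets of the tasks constrain one another. In lossless coding they obey Shearer's inequality.

For finite sources under squared error, we prove that the inequality holds up to a factor $9/4$, at the same distortions, for any number of tasks and any label dimensions. The factor cannot be lowered below $1.01$, even for three tasks. For Bregman distortions of condition number $\kappa$, the best factor is $\frac12\ln\kappa+O(\ln\ln\kappa)$ as $\kappa\to\infty$. Under Hamming distortion on hidden labels, the best factor has order $\ln m$, even for one-bit labels. With unrestricted label alphabets, the Hamming rates can approach any monotone subadditive set function. For jointly Gaussian sources under squared error, at distortions above their minima, the inequality holds with factor $1$, and the rates can approach any set function that satisfies it.

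**Index Terms:** Semantic compression, rate-distortion function, side information, Shearer's inequality, fractional subadditivity.

## I. Introduction

The lossless rates of the subsets of a collection of sources are tightly related. Entropy is submodular, and so it satisfies the inequalities of Han [2] and Shearer [3] and their weighted form [4]. The simplest instance is
$$2H(S_1,S_2,S_3)\le H(S_1,S_2)+H(S_1,S_3)+H(S_2,S_3).$$
Such inequalities decide whether the cost of a joint description can be shared so that no group of users would do better alone [5].

Semantic compression leads to a lossy version of this situation. Building on indirect source coding [6], [7] and conditional rate-distortion theory [8], Guo, Wang, Han, Wu, Bai and Han [1] studied a stored description that must reproduce a foreground, a background and a hidden label. They characterized the rate $R(D_1,D_2,D_s)$ and studied examples under Hamming distortion and squared error. They noted that the rate for two constraints lies between the larger individual rate and the sum of the two. They also showed that the rate of the background adds to that of the other two constraints when the two parts are conditionally independent.

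With three constraints there are seven rates, one for each nonempty subset, and a further question arises. *Are the rates related by anything beyond monotonicity and subadditivity? In particular, if any two constraints can be met at rate $r$, can all three be met at rate $3r/2$, as in lossless coding?*

For $m$ constraints, subadditivity and the greedy set cover bound [9] give Shearer's inequality up to a factor $1+\ln m$. We know of no better bound for general sources, under either distortion measure. The closest earlier work concerns lossless rates [4], [5] and graph entropy, a zero-distortion rate whose subadditivity and modularity properties were studied in [10], [11]. Recent work on Gaussian vectors with individual distortion constraints [12], [13] evaluates or bounds the rate for the full set of constraints.

We show that the answer depends on the curvature of the distortion measure. The contributions are the following.

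1. For finite sources under squared error, Shearer's inequality holds up to a factor $9/4$. For Bregman distortions we determine the best factor to leading order in the condition number.
2. For hidden labels on unrestricted finite alphabets under Hamming distortion, monotonicity and subadditivity are the only constraints, up to closure. A factor of order $\ln m$ is already needed for binary classification of an integer.
3. For jointly Gaussian sources under squared error, at distortions above their minima, Shearer's inequality holds exactly. Up to closure, it is the only constraint.
4. Without Gaussianity, the exact inequality fails under squared error, already in the three-constraint model of [1].

Section II sets up the problem and Section III states the main inequality. Sections IV–VI contain the case studies, Section VII gives numerical values, and Section VIII concludes. The longer proofs are in the appendices.

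## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Let $(X,Y,S_1,\dots,S_m)$ be the generic variables of a memoryless source. Except in Section V, each takes finitely many values. The encoder observes $(X,Y)$ and the decoder observes $Y$. *Task* $i$ consists of the label $S_i$, a distortion measure $d_i$ and a level $D_i$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm on vectors.

A *description* is a random variable $U$, with values in a standard Borel space, such that $(S_1,\dots,S_m)-(X,Y)-U$ is a Markov chain. It *serves* $A\subseteq[m]$ if for each $i\in A$ some estimate $\hat S_i=g_i(U,Y)$ has $\mathbb E d_i(S_i,\hat S_i)\le D_i$. We assume that $U=X$ serves $[m]$. The *rate profile* is the set function
$$R(A)=\inf\{I(X;U|Y):U\text{ serves }A\}.\tag{1}$$

One may take $U=(\hat S_i)_{i\in A}$, so (1) is the usual conditional rate-distortion function with several constraints. The model of [1] has $X=(X_1,X_2)$ and the three labels $X_1,X_2,S$, where $S-X_1-(X_2,Y)$. In that case $R([3])=R(D_1,D_2,D_s)$ by [1, Theorem 1].

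### B. Preliminaries

*1) Fractional covers.* All set functions below are nonnegative and vanish at $\emptyset$. Weights $c_B\ge0$, $B\subseteq[m]$, *cover* $A$ if $\sum_{B\ni i}c_B\ge1$ for every $i\in A$. Define
$$f^*(A)=\min\Big\{\sum_Bc_Bf(B):c\text{ covers }A\Big\}.$$
Always $f^*\le f$. We say that $f$ satisfies *Shearer's inequality*, or is *fractionally subadditive* [14], if $f=f^*$. Composing covers shows that $f^*$ is itself fractionally subadditive.

If $f$ is monotone, moving weight from $B$ to $B\setminus\{i\}$ never increases the cost. The minimum is then attained by a *fractional partition* of $A$, that is, by weights on subsets of $A$ with $\sum_{B\ni i}c_B=1$ for all $i\in A$.

Every profile is monotone. It is also subadditive, because two descriptions can be generated independently given $(X,Y)$. By [9], some ordinary cover of $A$ costs at most $1+\ln m$ times as much as the best fractional cover. Hence
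$$R^*(A)\le R(A)\le(1+\ln m)R^*(A).\tag{2}$$

*2) Bregman distortions.* For a differentiable convex $\phi:\mathbb R^k\to\mathbb R$, let
$$d(s,t)=\phi(s)-\phi(t)-\langle\nabla\phi(t),s-t\rangle .$$
We say that $d$ has *condition number at most* $\kappa$ if, for some $\mu>0$,
$$\tfrac\mu2|s-t|^2\le d(s,t)\le\tfrac{\kappa\mu}2|s-t|^2\qquad\text{for all }s,t\in\mathbb R^k.\tag{3}$$
The case $\kappa=1$ is squared error, up to scale. By [15, Theorem 2.1.5], (3) implies
$$d(s,t)\ge\tfrac1{2\kappa\mu}|\nabla\phi(s)-\nabla\phi(t)|^2.\tag{4}$$

If $T=\mathbb E[S|V]$ and $\hat T$ is a function of $V$, then [16]
$$\mathbb Ed(S,\hat T)=\mathbb Ed(S,T)+\mathbb Ed(T,\hat T).\tag{5}$$
The least distortion attainable from $V$ is therefore
$$\mathcal E(V)=\mathbb Ed(S,\mathbb E[S|V])=\mathbb E\phi(S)-\mathbb E\phi(\mathbb E[S|V]).\tag{6}$$

*3) The Gaussian channel.* Write $\operatorname{mmse}(F|V)=\mathbb E|F-\mathbb E[F|V]|^2$. Let $F$ be a bounded random vector, and let $W_\gamma=\sqrt\gamma F+G$, where $G$ is standard Gaussian and independent of $(F,V)$. Then $\operatorname{mmse}(F|V,W_\gamma)$ is continuous in $\gamma\ge0$ and tends to zero as $\gamma\to\infty$. The I-MMSE identity [17], applied conditionally on $V$, gives
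$$I(F;W_\gamma|V)=\frac12\int_0^\gamma\operatorname{mmse}(F|V,W_u)\,du.\tag{7}$$

## III. A Shearer Inequality for Rate-distortion Functions

### A. The Inequality

**Theorem 1.** *Let the source be finite, and let every $d_i$ be a Bregman distortion of condition number at most $\kappa$. The dimension, the function $\phi$ and the scale $\mu$ may depend on $i$. Then, for every $A\subseteq[m]$,*
$$R(A)\le\Big(\frac94+\ln(2\sqrt\kappa-1)\Big)R^*(A).$$
*In particular, under squared error, $R(A)\le\frac94\sum_Bc_BR(B)$ for every fractional cover $c$ of $A$.*

*Proof.* See Appendix A. ∎

*Remark 1.* Randomized rounding would sample the description for $B$ a Poisson number of times with mean $Cc_B$. Each task is then missed with probability $e^{-C}$, and a missed task may incur a distortion far above $D_i$. We add a first layer, produced by Gaussian channels, that bounds this excess by a multiple of the disagreement between two sampled descriptions. A task that receives several samples *gains* a multiple of the same disagreement. For a suitable constant $C$, the gain outweighs the loss.

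Let $C_\kappa$ be the least constant for which $R\le C_\kappa R^*$ holds for all $m$ and all systems in Theorem 1.

**Theorem 2.** *For $\kappa>1$, let $x_\kappa>0$ solve $xe^x=2\sqrt{\kappa-1}$. Then $C_\kappa\ge x_\kappa$. Consequently,*
$$C_\kappa=\tfrac12\ln\kappa+O(\ln\ln\kappa)\qquad(\kappa\to\infty).$$

*Proof.* See Appendix B. ∎

### B. Some Consequences

**Corollary 3.** *For a finite source under squared error, the following hold.*

(i) *If a random set $B$ contains each task with probability at least $p>0$, then $R([m])\le\frac9{4p}\mathbb ER(B)$.*

(ii) *There are prices $w_i\ge0$ with $\sum_{i\in B}w_i\le R(B)$ for all $B$ and $\sum_iw_i\ge\frac49R([m])$.*

*Proof.* For (i), use the cover $c_b=P(B=b)/p$. For (ii), linear programming duality shows that the largest total of such prices is $R^*([m])$. ∎

*Remark 2.* Taking $B$ uniform among the sets of a given size in (i) yields Han's inequality up to $9/4$. For example, if every half of the tasks can be served at rate $r$, then all of them can be served at rate $4.5r$.

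## IV. Case Study: Hamming Distortion

### A. Arbitrary Label Alphabets

**Theorem 4.** *Let $f$ be monotone and subadditive, and let $\epsilon>0$. There is a finite source with hidden labels under Hamming distortion whose profile satisfies $f\le R\le f+\epsilon$.*

*Proof.* Let $Y$ be Bernoulli$(1/n)$, and let $X=(X_B)_{B\ne\emptyset}$. Given $Y=0$, every $X_B$ equals $1$. Given $Y=1$, the $X_B$ are independent and uniform on $[q_B]$, where $q_B=\lceil e^{nf(B)}\rceil$.

Let $J_i$ be independent of $(X,Y)$ and uniform on the $2^{m-1}$ sets containing $i$. Put $S_i=(J_i,X_{J_i})$ and $D_i=1-2^{1-m}$. Given $(X,Y,U)$, a guess $(B,x)$ with $B\ni i$ is correct with probability $2^{1-m}\mathbf 1\{X_B=x\}$. So task $i$ is served exactly when the decoder almost surely names a set $B\ni i$ and the true value of $X_B$.

Suppose $U$ serves $A$. For $Y=1$ and almost every value of $U$, the named sets cover $A$ and the corresponding coordinates of $X$ are determined. The entropy of $X$ thus drops by at least $\sum\ln q_B\ge nf(A)$, where the sum runs over the distinct named sets. Hence $R(A)\ge f(A)$.

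The single coordinate $U=X_A$ serves $A$, so $R(A)\le\frac1n\ln q_A\le f(A)+\frac{\ln2}n$. Take $n$ large. ∎

*Remark 3.* For $m=3$ this source fits the general model of [1]. Take $X_1=X_2=X$, $S=S_3$, and the distortions $P(S_i\ne\hat s\,|X=x)$ for the two observed parts. In that model, therefore, every pair of constraints can cost about $r$ while the three together cost $2r$.

### B. Binary Classification of Integers

Let $X$ be uniform on $[N]$, $N\ge2$, and let $Y$ be constant. For each pair $a<b$, the label $S_{ab}$ equals $1$ if $X=a$, equals $0$ if $X=b$, and is an independent fair bit otherwise. Set $D_{ab}=\frac12-\frac1N$. There are $m=\binom N2$ tasks.

**Theorem 5.** *For this source under Hamming distortion, $R([m])=\ln N$ and $R^*([m])\le2\ln2$. Hence the order $\ln m$ in (2) is optimal for one-bit labels.*

*Proof.* Task $ab$ is served exactly when its estimate is almost surely correct on the event $X\in\{a,b\}$. If all tasks are served, $X$ is the unique integer that wins all its comparisons. So the description determines $X$, and $R([m])=\ln N$.

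For a map $\pi:[N]\to\{0,1\}$, the bit $\pi(X)$ serves every pair with $\pi(a)\ne\pi(b)$. Each pair is separated by half of the $2^N$ maps. Giving each map weight $2^{1-N}$ produces a cover of cost at most $2\ln2$. ∎

The rates in this example are graph entropies, and the two estimates used are the classical ones for complete and bipartite graphs [10].

## V. Case Study: Gaussian Sources

By a *Gaussian profile* we mean the profile of jointly Gaussian vectors $(X,Y,S_1,\dots,S_m)$, of any finite dimensions, under squared error with $D_i>\operatorname{mmse}(S_i|X,Y)$.

**Theorem 6.** *Every Gaussian profile is fractionally subadditive. Conversely, for every fractionally subadditive $f$ and every $\epsilon>0$, some Gaussian profile satisfies $f\le R\le f+\epsilon$.*

*Proof.* See Appendix C. ∎

*Remark 4.* Gaussian profiles need not be submodular. On three tasks, the function equal to $1$ on singletons and pairs and to $3/2$ on the triple is fractionally subadditive. A label can therefore be almost free alongside either part of a source, yet costly alongside both.

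**Corollary 7.** *Let $R$ be the profile of a finite source under squared error, and let $\epsilon>0$. Some Gaussian profile $R_G$ satisfies $R_G(A)-\epsilon\le R(A)\le\frac94R_G(A)$ for all $A$.*

*Proof.* Apply Theorem 6 to $f=R^*$ and use Theorem 1. ∎

## VI. Case Study: Three Tasks under Squared Error

The exact inequality holds for lossless coding and for Gaussian sources, so one might expect $C_1=1$. The following source shows otherwise.

Indices are taken modulo $3$. Let $(\alpha_i,\beta_i)$, $i=1,2,3$, be independent pairs of vectors in $\{\pm1\}^n$. Each pair consists of $n$ independent copies of a doubly symmetric binary source with crossover probability $1/3$. Let $X$ collect the six vectors, let $Y$ be constant, and put $V_j=(\alpha_{j+1},\beta_{j-1})$.

Write $e(V_j)\in\mathbb R^{4^n}$ for the standard basis vector indexed by $V_j$. Define
$$S_i=\Big(\frac{\alpha_i+\beta_i}{\sqrt{6n}},\ \sqrt{\tfrac{19}{27}}\,e(V_{i-1}),\ \sqrt{\tfrac{19}{27}}\,e(V_{i+1})\Big),\qquad D_i=\mathbb E|S_i|^2-1.$$

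**Theorem 8.** *Under squared error, every pair of these tasks has rate at most $2n\ln2$, while*
$$R([3])\ge n\,(3\ln2+0.023-o(1)).$$
*In particular, $1.01\le C_1\le9/4$.*

*Proof.* See Appendix D. ∎

*Remark 5.* The example fits the model of [1] with squared error for all three reconstructions. Take $X_1=(S_1,X/n)$, $X_2=S_2$, $S=S_3$ and $D_1=\mathbb E|X_1|^2-1$. Then $X_1$ determines $S$, so the required Markov chain holds. The added coordinates have squared norm $6/n$ and affect only the $o(1)$ terms in the proof.

## VII. Numerical Results

The table evaluates the bounds on $C_\kappa$ from Theorems 1, 2 and 8, rounded outward.

| $\kappa$ | $1$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| Lower bound | 1.01 | 2.20 | 3.92 | 5.83 |
| Upper bound | 2.25 | 5.20 | 7.55 | 9.86 |

For comparison, a $64$-bit integer in Theorem 5 has $R/R^*\ge32$ under Hamming distortion. If the same labels are estimated by real numbers under squared error, the ratio is at most $2.25$ at all feasible distortion levels.

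## VIII. Conclusion

We compared the rates needed to serve different subsets of tasks. Up to closure, Hamming profiles are the monotone subadditive functions and Gaussian profiles are the fractionally subadditive functions. Squared-error profiles of finite sources can leave the second class, but they stay within a factor $9/4$ of it. The exact value of $C_1$ remains open. So does the case of logarithmic loss, which does not satisfy (3).

## Appendix A: Proof of Theorem 1

Delete the tasks outside $A$, so that $A=[m]$. Rescale each pair $(d_i,D_i)$ so that $\mu=1$ in (3). Put $Z=(X,Y)$ and $K=2\sqrt\kappa-1$. A use of a channel is *fresh* if its randomness is independent of all other randomness.

The first layer observes a vector in Gaussian noise to reduce its conditional variance. This device is familiar from stochastic localization [18], [19]. The summation in (10) below follows the chain-rule proof of Shearer's inequality (see [4]).

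### 1) Two estimates

For a distortion $d$ as in (3), define $\Psi(t)=(t,\kappa^{-1/2}\nabla\phi(t))$. Averaging (4) with the lower bound in (3) gives
$$d(s,t)\ge\tfrac14|\Psi(s)-\Psi(t)|^2.\tag{8}$$

Next, for a bounded random vector $T$ and $\hat T=\mathbb E[T|V]$, we claim that
$$\mathbb Ed(T,\hat T)\le\tfrac K4\operatorname{mmse}(\Psi(T)|V).\tag{9}$$
Indeed,
$$d(T,\hat T)+d(\hat T,T)=\langle\nabla\phi(T)-\nabla\phi(\hat T),\,T-\hat T\rangle.$$
The error $T-\hat T$ is orthogonal to functions of $V$. In the expectation of the right side we may therefore replace $\nabla\phi(\hat T)$ by $\mathbb E[\nabla\phi(T)|V]$. Since $\langle a,b\rangle\le\frac{\sqrt\kappa}2(\kappa^{-1}|a|^2+|b|^2)$, that expectation is at most $\frac{\sqrt\kappa}2\operatorname{mmse}(\Psi(T)|V)$. By (8), $\mathbb Ed(\hat T,T)\ge\frac14\operatorname{mmse}(\Psi(T)|V)$. Subtracting proves (9).

### 2) One task

**Lemma 9.** *Fix a task $(S,d,D)$ and $C>1$. Let $V$ include $Y$ and satisfy $S-Z-V$. Let $L_1,L_2,\dots$ be outputs of fresh uses of one channel with input $Z$, and suppose $\mathcal E(Y,L_1)\le D$. Then there are a number $v\ge0$ and an output $W$ of a fresh channel with input $(Z,V)$ such that*

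(a) $I(X;W|V)\le C\,I(L_1;W|V)$;

(b) $\mathcal E(V,W)\le D+\dfrac v4\cdot\dfrac{2CK}{C-1}$;

(c) $\mathcal E(V,L_1,\dots,L_n)\le D-\dfrac v4\Big(1-\dfrac1n\Big)$ *for all $n\ge1$.*

*Proof.* Let $L_0$ be one more fresh output. For $l\ge0$, put $T_l=\mathbb E[S|V,L_l]$ and $F_l=\Psi(T_l)$. These vectors are bounded, and the $F_l$ are i.i.d. given $(Z,V)$. Define
$$v=\operatorname{mmse}(F_0|Z,V)=\tfrac12\mathbb E|F_0-F_1|^2,\qquad D'=\mathcal E(V,L_0)\le D.$$

For (c), let $T=\mathbb E[S|V,L_1,\dots,L_n]$ and $\bar F=\frac1n\sum_{l=1}^nF_l$. By (5) and (8),
$$\begin{aligned}
D'-\mathcal E(V,L_1,\dots,L_n)&=\frac1n\sum_{l=1}^n\mathbb Ed(T,T_l)\ge\frac1{4n}\sum_{l=1}^n\mathbb E|\Psi(T)-F_l|^2\\
&\ge\frac1{4n}\sum_{l=1}^n\mathbb E|\bar F-F_l|^2=\frac v4\Big(1-\frac1n\Big).
\end{aligned}$$

If $v=0$, take $W=F_0$. It determines $T_0$, which gives (b). It also equals $F_1$ almost surely, so $I(X;W|V,L_1)=0$. Hence $I(X;W|V)\le I(X,L_1;W|V)=I(L_1;W|V)$, which gives (a).

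Now let $v>0$. Put $\theta=2Cv/(C-1)$ and $W_u=\sqrt uF_0+G$, with fresh standard Gaussian noise $G$. Let $\gamma$ be the least $u\ge0$ for which $\operatorname{mmse}(F_0|V,W_u)\le\theta$, and take $W=W_\gamma$. By (7),
$$J:=I(F_0;W|V)\ge\gamma\theta/2.$$
Since $F_1$ is a function of $(V,L_1)$, a second use of (7) gives
$$I(F_0;W|V,L_1)\le\tfrac\gamma2\,\mathbb E|F_0-F_1|^2=\gamma v\le(1-1/C)J.$$
The chain $(X,V,L_1)-F_0-W$ now yields
$$I(L_1;W|V)=J-I(F_0;W|V,L_1)\ge J/C\ge I(X;W|V)/C.$$
This is (a).

For (b), note that $T_0=\mathbb E[S|V,L_0,G]$, and that $\hat T=\mathbb E[T_0|V,W]$ is a function of $(V,L_0,G)$. By (5) and (9),
$$\mathcal E(V,W)\le\mathbb Ed(S,\hat T)=D'+\mathbb Ed(T_0,\hat T)\le D+K\theta/4.\qquad∎$$

### 3) All tasks

Let $c$ be an optimal fractional partition of $[m]$. For each $B$, fix a channel from $Z$ whose output $U_B$ serves $B$. Set $C=\frac94+\ln K$. It suffices to construct a description that serves $[m]$ at rate at most $C\sum_Bc_BI(X;U_B|Y)$, and then take the infimum over the channels.

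A *view* for task $i$ is a pair $L=(B,U_B)$. Here $B\ni i$ is drawn independently with probability $c_B$, and $U_B$ is a fresh output. Since every such $U_B$ serves task $i$, we have $\mathcal E(Y,L)\le D_i$ for that task.

*First layer.* Put $V_0=Y$. For $i=1,\dots,m$, apply Lemma 9 to task $i$, its views, and $V=V_{i-1}$. This gives $W_i$ and $v_i$, and we set $V_i=(V_{i-1},W_i)$. Write $W=(W_1,\dots,W_m)$. With fresh outputs $U_B$, part (a) and the chain rule give
$$\begin{aligned}
I(X;W|Y)&=\sum_iI(X;W_i|V_{i-1})\le C\sum_i\sum_{B\ni i}c_BI(U_B;W_i|V_{i-1})\\
&\le C\sum_Bc_BI(U_B;W|Y).
\end{aligned}\tag{10}$$

*Second layer.* Draw Poisson variables $N_B$ with means $Cc_B$, independently of each other and of everything else. Let $\mathbf U$ consist of these counts and, for each $B$, of $N_B$ fresh outputs of the channel for $B$. Given the counts and $(X,Y,W)$, the outputs are independent. Therefore
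$$I(X;\mathbf U|Y,W)\le C\sum_Bc_BI(X;U_B|Y,W).\tag{11}$$

*Rate.* The chain $U_B-Z-W$ gives
$$I(U_B;W|Y)+I(X;U_B|Y,W)=I(U_B;X,W|Y)=I(X;U_B|Y).$$
Adding (10) and (11), we obtain $I(X;W,\mathbf U|Y)\le C\sum_Bc_BI(X;U_B|Y)$.

*Distortion.* Fix $i$. The number $\sum_{B\ni i}N_B$ is Poisson with mean $C$ and is independent of $(S_i,Z,W)$. Given that it equals $n$, the corresponding indexed outputs, in random order, are $n$ fresh views for task $i$. Use (b) when $n=0$ and (c) when $n\ge1$. The distortion is at most
$$D_i+\frac{v_i}4e^{-C}\Big(\frac{2CK}{C-1}-\psi(C)\Big),\qquad\psi(t)=\sum_{n\ge2}\Big(1-\frac1n\Big)\frac{t^n}{n!}.$$

The terms with $n=2,3,4,5$ show that $\psi(9/4)>3.7$. Comparing coefficients gives $\psi'\ge\psi$ on $[0,\infty)$, so $\psi(C)\ge e^{C-9/4}\psi(9/4)>3.7K$. On the other hand, $2C/(C-1)\le3.6$ because $C\ge9/4$. The bracket is thus negative, and $(W,\mathbf U)$ serves every task. ∎

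## Appendix B: Proof of Theorem 2

Let $\delta=(\kappa-1)^{-1/2}$. For a large integer $k$, put $r=k^3$ and $q=2^{k^2}$. Let $X=(X_1,\dots,X_r)$ be uniform on $[q]^r$, and let $Y$ be constant.

There is one task for each $k$-element set $\sigma\subseteq[r]$. Its label is $S_\sigma=(e(X_j))_{j\in\sigma}\in\mathbb R^{kq}$, where $e(x)$ is the $x$-th basis vector of $\mathbb R^q$. All tasks use
$$\phi(t)=\max_y\Big\{\langle y,t\rangle-\frac\delta2|y|^2\Big\}+\frac\delta2|t|^2,$$
where $y$ ranges over the probability vectors in $\mathbb R^{kq}$.

The first term is the conjugate of a $\delta$-strongly convex function, so it is convex with a $1/\delta$-Lipschitz gradient [20, Theorem 1]. The condition number is therefore at most $1+\delta^{-2}=\kappa$. Set $D_\sigma=\mathbb E\phi(S_\sigma)-1$. By (6), $U$ serves $\sigma$ exactly when $\mathbb E\phi(\mathbb E[S_\sigma|U])\ge1$.

*The fractional cover.* If $t$ has a coordinate equal to $1$, choosing $y$ as the corresponding basis vector gives $\phi(t)\ge1$. So $X_j$ serves every $\sigma\ni j$. Giving weight $1/k$ to each of these $r$ groups of tasks yields
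$$R^*([m])\le\frac rk\ln q.\tag{12}$$

*The joint rate.* Suppose $U$ serves all tasks. Put
$$p_j=\max_aP(X_j=a|U),\qquad\bar p=\frac1r\sum_jp_j,\qquad x=k\,\mathbb E\bar p.$$
Independence of the $X_j$ and Fano's inequality give
$$I(X;U)\ge\sum_j(\mathbb Ep_j\ln q-\ln2)=\Big(x-\frac1k\Big)\frac rk\ln q.\tag{13}$$

The squared norm of a probability vector is at most its largest entry. Hence
$$\phi(\mathbb E[S_\sigma|U])\le\max_{j\in\sigma}p_j+\frac\delta2\sum_{j\in\sigma}p_j\le1-\prod_{j\in\sigma}(1-p_j)+\frac\delta2\sum_{j\in\sigma}p_j.$$
Average this over $\sigma$. Sampling $k$ indices with and without replacement gives laws within total variation $k^2/r=1/k$. The average of the product is therefore at least $(1-\bar p)^k-1/k$. Taking expectations and using Jensen's inequality, we obtain
$$\Big(1-\frac xk\Big)^k\le\frac{\delta x}2+\frac1k.$$

The left side decreases and the right side increases in $x\in[0,k]$. As $k\to\infty$, they tend to $e^{-x}$ and $\delta x/2$, which are equal at $x_\kappa$. Thus $x\ge x_\kappa-o(1)$, uniformly in $U$. Together with (12) and (13), this proves $C_\kappa\ge x_\kappa$.

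Finally, $x_\kappa=\frac12\ln\kappa-\ln\ln\kappa+O(1)$, and Theorem 1 supplies the upper bound. ∎

## Appendix C: Proof of Theorem 6

*The inequality.* Put $T_i=\mathbb E[S_i|X,Y]-\mathbb E[S_i|Y]$ and $\Delta_i=D_i-\operatorname{mmse}(S_i|X,Y)>0$. The vector $T_B=(T_i)_{i\in B}$ is Gaussian, is a function of $(X,Y)$, and is independent of $Y$.

With $\hat T_i=\hat S_i-\mathbb E[S_i|Y]$, orthogonality turns constraint $i$ into $\mathbb E|T_i-\hat T_i|^2\le\Delta_i$. Moreover,
$$I(X;U|Y)\ge I(T_B;U,Y)\ge I(T_B;\hat T_B),$$
with equality when $U=\hat T_B$ is generated from $T_B$ alone. So $R(B)$ is the rate-distortion function of $T_B$ with individual levels $\Delta_i$.

For $\lambda_i\ge0$, let $\Sigma_B$ be the covariance matrix of $(\sqrt{\lambda_i}\,T_i)_{i\in B}$. Reverse water-filling [21, Ch. 10] gives
$$\inf\Big\{I(T_B;\hat T_B)+\frac12\sum_{i\in B}\lambda_i\mathbb E|T_i-\hat T_i|^2\Big\}=\operatorname{tr}g(\Sigma_B),$$
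where $g(t)=t/2$ for $0\le t\le1$ and $g(t)=(1+\ln t)/2$ for $t\ge1$. Hence
$$R(B)\ge\operatorname{tr}g(\Sigma_B)-\frac12\sum_{i\in B}\lambda_i\Delta_i.\tag{14}$$

Fix $A$. As a function of the positive levels $(\Delta_i)_{i\in A}$, the rate $R(A)$ is finite, convex and non-increasing. Choose $\lambda$ so that $-\lambda/2$ is a subgradient at the given levels. Then (14) is an equality for $B=A$.

Let $B\subseteq A$, and extend an orthonormal eigenbasis of $\Sigma_B$ by zeros to the coordinates of $A$. The function $g$ is concave. Jensen's inequality therefore gives $g(u^\top\Sigma_Au)\ge u^\top g(\Sigma_A)u$ for each basis vector $u$. Summing over the basis,
$$\operatorname{tr}g(\Sigma_B)\ge\sum_{i\in B}\operatorname{tr}[g(\Sigma_A)]_{ii},$$
where $[\cdot]_{ii}$ is the diagonal block of task $i$.

Put $w_i=\operatorname{tr}[g(\Sigma_A)]_{ii}-\lambda_i\Delta_i/2$. Then $R(B)\ge\sum_{i\in B}w_i$, with equality for $B=A$. For every fractional partition $c$ of $A$, it follows that $\sum_Bc_BR(B)\ge\sum_{i\in A}w_i=R(A)$.

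*The converse.* Adding $\epsilon/2$ to $f$ on nonempty sets preserves fractional subadditivity, because a cover of a nonempty set puts weight at least $1$ on nonempty sets. We may thus assume $f(B)>0$ for $B\ne\emptyset$.

Take $n>2\max_B f(B)$. Let $X_B$, $B\ne\emptyset$, be independent standard Gaussian vectors in $\mathbb R^n$, let $X$ collect them, and let $Y$ be constant. Define
$$S_i=\big(X_B/\sqrt{2f(B)}\big)_{B\ni i},\qquad D_i=\mathbb E|S_i|^2-1>0.$$

Suppose $U$ serves $A$ at finite rate, and put $r_B=I(X_B;U)$. The Gaussian distortion-rate bound gives
$$\mathbb E|\mathbb E[X_B|U]|^2\le n(1-e^{-2r_B/n})\le2r_B.$$
Constraint $i$ therefore implies $\sum_{B\ni i}r_B/f(B)\ge1$. So the weights $r_B/f(B)$ cover $A$, and
$$I(X;U)\ge\sum_Br_B\ge f^*(A)=f(A).$$

In the other direction, describing only $X_A$, with total squared error $n-2f(A)$, serves $A$. Its rate is $-\frac n2\ln(1-2f(A)/n)$, which tends to $f(A)$ as $n\to\infty$. ∎

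## Appendix D: Proof of Theorem 8

A description serves task $i$ exactly when $\mathbb E|\mathbb E[S_i|U]|^2\ge1$.

*Pairs.* For $i\ne j$, the mean $\mathbb E[\alpha_i+\beta_i|V_j]$ equals $\frac43\alpha_i$ or $\frac43\beta_i$. Hence $\mathbb E|\mathbb E[S_i|V_j]|^2\ge\frac8{27}+\frac{19}{27}=1$. So $V_j$ serves both tasks other than $j$, at rate $2n\ln2$. In particular, $R^*([3])\le3n\ln2$.

Now let $U$ serve all three tasks. All error terms below are uniform in $U$.

*Step 1: Revealing the nearly known variables.* Let $\pi_j=\mathbb E[e(V_j)|U]$ be the posterior law of $V_j$. Define
$$Q=\{j:\pi_j(V_j)\ge1/n\},\qquad U^+=(U,Q,V_Q).$$
Given $U$, each $V_j$ has at most $n$ values of posterior probability at least $1/n$. Therefore
$$I(X;U^+)\le I(X;U)+3\ln(n+1).\tag{15}$$
Also,
$$\mathbb E|\pi_j|^2=\mathbb E\,\pi_j(V_j)\le P(j\in Q)+1/n.\tag{16}$$

*Step 2: Fixed sets.* Let $M=(\alpha_i+\beta_i)_{i=1}^3\in\mathbb R^{3n}$. For a fixed $t\subseteq[3]$, let $M_t=\mathbb E[M|V_t]$, and let $p_t$ be the law of $V_t$.

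A pair $(\alpha_i,\beta_i)$ contributes $0$, $\frac{16}9n$ or $\frac83n$ to $\mathbb E|M_t|^2$, according as none, one or both of its members appear in $V_t$. Exactly $\binom{|t|}2$ pairs appear in full. With $\iota=\frac53\ln2-\ln3$, the mutual information of one pair of signs, we get
$$\mathbb E|M_t|^2=n\Big(\frac{32}9|t|-\frac89\binom{|t|}2\Big),\qquad H(V_t)=n\Big(2|t|\ln2-\iota\binom{|t|}2\Big).$$
Furthermore, $\mathbb E\langle M_t,M-M_t\rangle=0$.

Each of $|M_t|^2$, $\langle M_t,M-M_t\rangle$ and $-\ln p_t(V_t)$ is a sum of $n$ bounded i.i.d. terms. Each thus deviates from its mean by $O(\sqrt n)$ in $L^1$. There are only eight sets $t$, so the largest deviation over $t$ obeys the same bound. We may therefore substitute the random set $Q$ for $t$, with error $O(\sqrt n)$.

*Step 3: Rate.* Put $a=\mathbb E|Q|$ and $b=\mathbb E\binom{|Q|}2$. For a value $u^+$ with $Q=t$ and $V_t=v_t$, define
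$$\xi(u^+)=D\big(P_{X|U^+=u^+}\,\big\|\,P_{X|V_t=v_t}\big),\qquad\rho=\tfrac1n\mathbb E\,\xi(U^+)\ge0.$$
The posterior is supported on $\{V_t=v_t\}$, so $D(P_{X|U^+=u^+}\|P_X)=-\ln p_t(v_t)+\xi(u^+)$. Averaging, and using (15) and Step 2,
$$\tfrac1nI(X;U)\ge2a\ln2-\iota b+\rho-o(1).\tag{17}$$

*Step 4: Distortion.* Let $\hat M=\mathbb E[M|U^+]$. Under $P_{X|V_t=v_t}$, the coordinates of $M$ are independent and lie in $[-2,2]$. Hoeffding's lemma and the variational formula for relative entropy give
$$\langle z,\hat M-M_Q\rangle-2|z|^2\le\xi(U^+)\qquad\text{for all }z\in\mathbb R^{3n}.$$
Hence $|\hat M-M_Q|^2\le8\xi(U^+)$. Since $M_Q$ is a function of $U^+$,
$$\begin{aligned}
\mathbb E|\mathbb E[M|U]|^2\le\mathbb E|\hat M|^2&=\mathbb E|M_Q|^2+2\mathbb E\langle M_Q,M-M_Q\rangle+\mathbb E|\hat M-M_Q|^2\\
&\le n\big(\tfrac{32}9a-\tfrac89b+8\rho+o(1)\big).
\end{aligned}$$

Each $V_j$ appears in two labels. Adding the three distortion constraints and using (16),
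$$3\le\tfrac16\big(\tfrac{32}9a-\tfrac89b+8\rho\big)+\tfrac{38}{27}a+o(1)=2a-\tfrac4{27}b+\tfrac43\rho+o(1).\tag{18}$$

*Step 5: Combining the bounds.* Substituting (18) into (17) gives
$$\begin{aligned}
\tfrac1nI(X;U)&\ge3\ln2+\big(\tfrac4{27}\ln2-\iota\big)b+\big(1-\tfrac43\ln2\big)\rho-o(1)\\
&\ge3\ln2+0.046\,b+0.075\,\rho-o(1).
\end{aligned}$$
Since $\binom{|Q|}2\ge|Q|-1$, inequality (18) also gives $b\ge a-1\ge\frac12-\frac23\rho-o(1)$. As $0.075>\frac23\cdot0.046$, we conclude that
$$\tfrac1nI(X;U)\ge3\ln2+0.023-o(1).$$
Finally, $0.023/(3\ln2)>0.011$, so $C_1\ge1.01$. The upper bound on $C_1$ is Theorem 1. ∎

## References

[1] T. Guo, Y. Wang, J. Han, H. Wu, B. Bai, and W. Han, "Semantic compression with side information: A rate-distortion perspective," arXiv:2208.06094, 2022.

[2] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inform. Control*, vol. 36, 1978.

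[3] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[4] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] M. Madiman, "Cores of cooperative games in information theory," *EURASIP J. Wireless Commun. Netw.*, Art. 318704, 2008.

[6] H. S. Witsenhausen, "Indirect rate distortion problems," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[7] J. Liu, W. Zhang, and H. V. Poor, "A rate-distortion framework for characterizing semantic information," in *Proc. IEEE ISIT*, 2021.

[8] R. M. Gray, "A new class of lower bounds to information rates of stationary sources via conditional rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[9] V. Chvátal, "A greedy heuristic for the set-covering problem," *Math. Oper. Res.*, vol. 4, 1979.

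[10] J. Körner, "Fredman–Komlós bounds and information theory," *SIAM J. Algebraic Discrete Methods*, vol. 7, 1986.

[11] J. Körner and G. Simonyi, "Graph pairs and their entropies: Modularity problems," *Combinatorica*, vol. 20, 2000.

[12] S. Chen, J. Gao, Y. Shi, Y. Wu, G. Caire, H. V. Poor, and W. Zhang, "Joint lossy compression for a vector Gaussian source under individual distortion criteria," arXiv:2602.06464, 2026.

[13] S. Chen, J. Gao, Y. Shi, Y. Wu, G. Caire, H. V. Poor, and W. Zhang, "On the Gaussian-quadratic rate-distortion function for vector sources with individual distortion constraints," arXiv:2607.09545, 2026.

[14] U. Feige, "On maximizing welfare when utility functions are subadditive," *SIAM J. Comput.*, vol. 39, 2009.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] A. Banerjee, X. Guo, and H. Wang, "On the optimality of conditional expectation as a Bregman predictor," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

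[17] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[18] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

[19] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," arXiv:2109.00709, 2021.

[20] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, 2005.

[21] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
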